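# THE WORST-CASE COST OF A PIECEWISE LINEAR PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise linear penalty function (PLPF) lets a line search choose the penalty parameter $\rho$ after the trial point has been seen. We determine what this freedom costs in the interior-point method of Chen and Goldfarb, for a fixed barrier parameter. The cost can be infinite. Started at a feasible point, the method stated in their 2007 manuscript can oscillate forever on a smooth two-variable problem with a strongly convex objective and a regular constraint. We then truncate the PLPF at a fixed level and weight the decrease required at $\rho$ by a nondecreasing function $w(\rho)$. Under uniform bounds on the problem data, the merit penalty parameter and the Newton matrices and their inverses, the worst-case number of iterations needed to reach a small residual $\varepsilon$ is $\sum_{j\ge0}\lfloor T/w(2^j)\rfloor$ with $T=\Theta(\varepsilon^{-2})$, uniformly in $w$. In this class every tolerance is always reached if and only if $w$ is unbounded, and the complexity is $\mathcal O(\varepsilon^{-2})$ if and only if $\int_1^\infty d\rho/(\rho w(\rho))<\infty$. A cap $\rho\le R$ gives $\Theta(\varepsilon^{-2}\log 2R)$. With a cap, analytic data and bounded iterates, the whole sequence converges.

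**Key words.** nonlinear programming, interior-point method, piecewise linear penalty function, line search, worst-case complexity, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C60

## 1. Introduction.

This paper is about line searches for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

with $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ of class $C^2$. We fix $\mu>0$ and work with the barrier problem

$$\min\ \varphi(x)=f(x)-\mu\sum_{i=1}^n\ln x_i\quad\text{s.t.}\quad c(x)=0,\quad x>0. \tag{1.2}$$

Let $X=\operatorname{diag}(x)$ and let $e$ be the vector of ones. Stationarity is measured by the Euclidean norm of

$$\mathcal R(x,\lambda,y)=\big(\nabla f(x)-\lambda+\nabla c(x)y,\ \ X\lambda-\mu e,\ \ c(x)\big).$$

**1.1. The PLPF and its cost.** Let $\theta(x)=\|c(x)\|_p$ for some $p\ge1$. Every point $x>0$ defines a line

$$\ell_x(\rho)=\varphi(x)+\rho\,\theta(x),\qquad\rho\ge0.$$

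The PLPF is the lower envelope of the lines of earlier iterates. It accepts a trial point whose line passes sufficiently far below this envelope at some $\rho$. The idea is due to Gomes [12]. Chen and Goldfarb [6] added it to their $\ell_2$-penalty method [5], so that a point is accepted either by the PLPF or by an Armijo condition.

The PLPF may accept a step that increases the $\ell_2$-penalty function, and it may use a different $\rho$ at every iteration. We ask how many iterations can be lost in this way. Roughly, each doubling of the range of $\rho$ can cost a further $\varepsilon^{-2}$ iterations, and no more.

In [6] the range is unbounded, and we show that the method can fail. This contradicts part (iii) of Theorem 3.9 there. All references to [6] are to the manuscript of July 17, 2007; we have not examined the later journal version.

To find out exactly which restrictions restore convergence, we truncate the PLPF at a fixed level and attach a weight $w(\rho)$ to the required decrease. Define

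$$\mathcal N_w(T)=\sum_{j=0}^\infty\left\lfloor\frac{T}{w(2^j)}\right\rfloor. \tag{1.3}$$

Consider runs that satisfy the uniform bounds in Assumption A of Section 4. Our main result is that, for small $\varepsilon$, the worst-case number of iterations needed to obtain $\|\mathcal R\|\le\varepsilon$ lies between $\mathcal N_w(\varepsilon^{-2}/C)$ and $\mathcal N_w(C\varepsilon^{-2})$, where $C$ does not depend on $w$. Some cases are listed below.

| Weight $w(\rho)$ for $\rho\ge1$ | Worst-case number of iterations |
|---|---|
| bounded | $\infty$ |
| $(1+\log_2\rho)^a$, $0<a<1$ | $\Theta(\varepsilon^{-2/a})$ |
| $1+\log_2\rho$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| $(1+\log_2\rho)^a$, $a>1$ | $\Theta(\varepsilon^{-2})$ |
| $1$ for $\rho\le R$, $\infty$ for $\rho>R$ | $\Theta(\varepsilon^{-2}\log 2R)$ |

**1.2. Related work.** For SQP-type methods analyzed with a single merit function, $\mathcal O(\varepsilon^{-2})$ bounds are known under constraint qualifications; see [10] and [8, Theorem 1]. Those proofs add up the decreases of that function, which PLPF steps can undo. We know of no earlier iteration bound for a PLPF method.

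The PLPF is related to the filter of Fletcher and Leyffer [11], and Gould, Loh and Robinson [13] combine a filter with a penalty function. The flexible penalty function of Curtis and Nocedal [7] also selects the parameter after the step is known. It compares the trial point only with the current iterate, and it raises the lower end of its parameter interval when necessary. Chamberlain [4] showed long ago that changing penalty parameters can cause cycling. Our example differs in that every iterate strictly improves on the whole history at some $\rho$.

Our lower bound uses the interpolation technique of Cartis, Gould and Toint [3]. Our upper bound rests on an inequality for lower envelopes, Lemma 4.5. Its proof tracks a convex hull along finitely many directions, a device from the study of steepest descent curves [15, 9]. The last step of Section 6 is the standard Łojasiewicz argument; see [1], and [2] for SQP methods.

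**1.3. Structure of the paper.** Section 2 states the method, and Section 3 gives the counterexample. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats analytic problems, and Section 7 discusses the limits of the results.

## 2. The method for problem (1.2).

Everything in this section comes from [6], except for the weighted test and Lemma 2.1. We write $\varphi_k,\theta_k,c_k,\ell_k$ for the quantities at $x^k$, and set

$$g_k=\nabla\varphi(x^k),\quad A_k=\nabla c(x^k),\quad\Lambda_k=\operatorname{diag}(\lambda^k),\quad r_k=\|\mathcal R(x^k,\lambda^k,y^k)\|.$$

The $\ell_2$-penalty function is $\Phi_\gamma=\varphi+\gamma\|c\|$. The fixed parameters are $\vartheta,\tau,\beta,\alpha^{\min}\in(0,1)$, $\sigma\in(0,\frac12)$, $\eta,\varrho,\chi>1$, $\zeta\in(0,1-1/\eta)$, $0<\kappa_1<1<\kappa_2$, and positive numbers $\nu,\kappa,\delta^{\min},\delta^{\max},\theta^{\min},\gamma_0,\pi_0$.

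**2.1. Step directions.** Let $W_k=\mathcal H_k+X_k^{-1}\Lambda_k$ and

$$Q_k(d)=d^\top W_kd+\gamma_k\frac{\|A_k^\top d\|^2}{\|c_k\|},\qquad\mathcal M_k=\begin{bmatrix}W_k&A_k\\A_k^\top&-\frac{\|c_k\|}{\gamma_k}I\end{bmatrix}.$$

If $c_k=0$, then $Q_k$ is restricted to $A_k^\top d=0$ and its last term is omitted. The matrix $\mathcal H_k$ is the Hessian of the Lagrangian, modified only when this is needed to obtain $Q_k(d)\ge\nu\|d\|^2$. Consider the equations

$$W_kd+A_k(y^k+\Delta y)=-g_k,\qquad c_k+A_k^\top d=\frac{\|c_k\|}{\gamma_k}\,\xi. \tag{2.1}$$

Their solution is denoted by $(\bar d_k,\Delta\bar y^k)$ when $\xi=y^k+\Delta y$, and by $(\tilde d_k,\Delta\tilde y^k)$ when $\xi=\Delta y$. Both systems have the matrix $\mathcal M_k$. The step $(d_k,\Delta y^k)$ is the second solution if

$$\|\tilde d_k-\bar d_k\|\le\|\tilde d_k\|^\vartheta,\qquad\|\Delta\tilde y^k\|\le\delta^{\max},\qquad\Phi_{\gamma_k}'(x^k;\tilde d_k)\le-\zeta Q_k(\tilde d_k), \tag{2.2}$$

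and the first solution otherwise. Put $s_k=\|d_k\|$. Substitution from (2.1) gives $\Phi'_{\gamma_k}(x^k;\bar d_k)=-Q_k(\bar d_k)$. Hence in both cases

$$\Phi'_{\gamma_k}(x^k;d_k)\le-\zeta Q_k(d_k)\le-\zeta\nu s_k^2. \tag{2.3}$$

For a direction $d$, let $\bar\alpha(d)$ be the largest $\alpha\le1$ with $x^k+\alpha d\ge(1-\tau)x^k$. With $\bar\alpha=\bar\alpha(d_k)$, the second-order correction $\hat d_k$ is given by

$$\mathcal M_k\begin{bmatrix}\hat d_k-d_k\\ \Delta\hat y^k-\Delta y^k\end{bmatrix}=-\begin{bmatrix}0\\c(x^k+\bar\alpha d_k)-c_k-\bar\alpha A_k^\top d_k\end{bmatrix}. \tag{2.4}$$

**2.2. Two PLPF tests.** A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty]$ with $w(1)=1$. For $R\ge1$, the *cap* $R$ is the weight equal to $1$ on $[0,R]$ and to $\infty$ elsewhere. Let $\omega_k=\max\{d_k^\top W_kd_k,\kappa s_k^2\}$, and let $x$ be a trial point with step size $\alpha$.

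*The weighted test.* Fix $U\ge\varphi_0$ and let $P_k=\min\{U,\ell_0,\dots,\ell_k\}$. The point $x$ passes if, for some $\rho\ge0$ with $w(\rho)<\infty$,

$$\ell_x(\rho)\le P_k(\rho)-\sigma\max\{\alpha,\alpha^{\min}\}\big(w(\rho)\,\omega_k+\rho\,\theta_k\big). \tag{2.5}$$

For a cap it suffices to check $R$ and the break points below $R$. We always count $0$ as a break point.

*The original test* [6, (2.7), (2.9), (2.11)]. Here $P_k$ is the minimum of $\ell_0$ and the lines of the points that this test has accepted. Let $\varphi^{\rm last}+\rho\,\theta^{\rm last}$ be its last piece. The test is skipped if $\theta_k\le\theta^{\min}$ and $\varphi(x)>\varphi^{\rm last}-\sigma\alpha^{\min}\omega_k$. Otherwise $x$ passes if (2.5) holds with $w\equiv1$ at a break point, or if

$$\theta(x)\le\theta^{\rm last}-\sigma\max\{\alpha,\alpha^{\min}\}\theta_k. \tag{2.6}$$

For a feasible start, the original test is essentially the case $w\equiv1$, $U=\varphi_0$. Put $\sigma_0=\sigma\alpha^{\min}\kappa$.

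**LEMMA 2.1.** *Suppose $c_0=0$ and the original test is used.*

*(i) If (2.5) holds with $w\equiv1$ for some $\rho\ge0$, then $x$ passes.*

*(ii) If $x$ passes, then $\ell_x(\rho)\le P_k(\rho)-\sigma_0s_k^2$ at some break point.*

*Proof.* We have $\theta^{\rm last}=0$, so $P_k\le\varphi^{\rm last}$, with equality from the last break point on.

In (i), the right side of (2.5) minus the left side is piecewise linear in $\rho$ and nonincreasing on the last piece. It is therefore largest at a break point. Moreover (2.5) gives $\varphi(x)\le\varphi^{\rm last}-\sigma\alpha^{\min}\omega_k$, so the test is not skipped.

In (ii), only (2.6) needs attention. It forces $\theta(x)=\theta_k=0$. Since the test was not skipped, the claim holds at the last break point. □

**2.3. The algorithm.**

**Algorithm 2.1.**

**Step 0.** Choose $x^0>0$, $\lambda^0>0$, $y^0$ and one of the two PLPF tests. Set $k=0$.

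**Step 1.** Compute $(d_k,\Delta y^k)$ as in Section 2.1.

**Step 2.** Try $x=x^k+\alpha d_k$ for $\alpha=\bar\alpha(d_k)\beta^i$, $i=0,1,\dots$. If the first point is rejected and (2.2) holds, try $x=x^k+\alpha\hat d_k$ with $\alpha=\bar\alpha(\hat d_k)$ before continuing. Let $x^{k+1}$ be the first trial point that passes the PLPF test or, failing that, satisfies

$$\Phi_{\gamma_k}(x)\le\Phi_{\gamma_k}(x^k)+\sigma\alpha\,\Phi'_{\gamma_k}(x^k;d_k). \tag{2.7}$$

**Step 3.** Let $\Delta\lambda=X_k^{-1}(\mu e-\Lambda_kd_k)-\lambda^k$. Take the largest $\alpha_\lambda\le1$ with
$$\lambda^k+\alpha_\lambda\Delta\lambda\ge\min\{(1-\tau)\lambda^k,(\mu/\varrho)X_{k+1}^{-1}e\},$$
and set $\lambda^{k+1}=\min\{\lambda^k+\alpha_\lambda\Delta\lambda,\varrho\mu X_{k+1}^{-1}e\}$. Set $y^{k+1}=y^k+\alpha_y\Delta y^k$, where $\alpha_y\in(0,1]$, and $\alpha_y=1$ if $s_k\le\delta^{\min}$.

**Step 4.** If

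$$\|\bar d_k\|\le\pi_k,\qquad\kappa_1\mu e\le\mu e-\Lambda_k\bar d_k\le\kappa_2\mu e,\qquad\gamma_k<\eta\|y^k+\Delta\bar y^k\|, \tag{2.8}$$

choose $\gamma_{k+1}\ge\chi\gamma_k$ and set $\pi_{k+1}=\pi_k/\chi$. Otherwise leave both unchanged. Increase $k$ and return to Step 1.

A *run* is a finite or infinite sequence of these iterations. We write $\mathcal K$ for the set of iterations accepted by the PLPF test.

*Remark 2.1.* We have omitted the two residual stopping tests of [6], which can only shorten a run. In our examples they are never triggered, for the following reason. We have

$$\nabla\varphi+\nabla c\,y=(\nabla f-\lambda+\nabla c\,y)+X^{-1}(X\lambda-\mu e). \tag{2.9}$$

Hence, if $x\ge e$ and $\partial_1c(x)=0$, then $\|\mathcal R(x,\lambda,y)\|\ge\frac12|\partial_1\varphi(x)|$ for all $\lambda$ and $y$.

## 3. Failure of the original test.

In the next example Newton's method oscillates along the constraint while the infeasibility decreases geometrically. The PLPF accepts every step, using larger and larger values of $\rho$.

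**THEOREM 3.1.** *Fix any admissible parameters. Use the original test, or the weighted test with a bounded weight and $U=\varphi_0$. There are $C^\infty$ functions $f$ and $c$, with $n=2$, $m=1$, $f$ strongly convex and $\nabla c$ nowhere zero, and a feasible starting point, such that the run with $\alpha_y=1$ has the following properties. The Hessian is never modified, $\gamma_k=\gamma_0$, the sequences $\{(x^k,\lambda^k,y^k)\}$, $\{\mathcal H_k\}$ and $\{\mathcal M_k^{-1}\}$ are bounded, and $r_k>1$ for all $k$.*

*Proof.* Let $\bar w=\sup w$, with $\bar w=1$ for the original test, and let $b=\max\{2,2\nu,\kappa\}$. Since $\sigma<\frac12$, we can fix $u_0\ge4$ so large that

$$G:=\tfrac b2\big((u_0+1)^2-4\big)>\max\{\sigma b(u_0+1)^2,\ 4b\bar w\}. \tag{3.1}$$

Let $h$ be a smooth convex function with $h(u)=|u|$ for $|u|\ge\frac12$. Let $\psi$ be a smooth function equal to $0$ for $u\le2$ and to $1$ for $u\ge3$. For small $a>0$, write $x=(a^{-2}+u,\ a^{-2}+v)$ and define

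$$f=b\big(\tfrac12u^2+h(u)+\tfrac12v^2\big)+auv,\qquad c=v-a^2\psi(u).$$

Start from $(u,v)=(u_0,a^2)$, $\lambda^0=\mu X_0^{-1}e$ and $y^0=0$. All estimates below are for $a\downarrow0$ and are uniform in $k$. We show by induction that full steps are accepted by the PLPF, that $\gamma_k=\gamma_0$, and that for $k\ge1$

$$|u_k-(-1)^k|\le\tfrac14,\qquad|y^k+(-1)^ka|\le\tfrac a2,\qquad0<\theta_k=|v_k|\le a^2. \tag{3.2}$$

*The step.* At the starting point, and at any iterate satisfying (3.2), we have $A_k=(0,1)^\top$ and $\nabla^2c=0$, and $f$ is locally quadratic. The barrier gradient is $\mathcal O(a^2)$, and $X_k^{-1}\Lambda_k=\mathcal O(a^4)$ by Step 3. Thus $W_k=bI+\mathcal O(a)$ needs no modification. The matrix $\mathcal M_k$ is within $\mathcal O(a)$ of a fixed nonsingular matrix, so both solutions of (2.1) are $\mathcal O(1)$, and $\bar\alpha(d_k)=1$.

Let $(u^+,v^+,y^+)$ be the result of a full step along either solution. The second equation in (2.1) gives $v^+=a^2$ if $k=0$, and $v^+=\theta_k\xi/\gamma_0$ if $k\ge1$. In particular $v^+=\mathcal O(a^2)$. The first equation reads

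$$b\big(u^++(-1)^k\big)+av^+=\mathcal O(a^2),\qquad bv^++au^++y^+=\mathcal O(a^2).$$

Therefore

$$u^+=(-1)^{k+1}+\mathcal O(a^2),\qquad y^+=(-1)^ka+\mathcal O(a^2). \tag{3.3}$$

The last condition in (2.8) fails, so $\gamma_{k+1}=\gamma_0$. For $k\ge1$, both possible values of $\xi$ satisfy $a/2\le|\xi|\le3a$. Hence

$$0<|v^+|\le3a\theta_k/\gamma_0<\theta_k. \tag{3.4}$$

So the full step preserves (3.2).

*Acceptance.* By (3.3), the trial point $x^+$ and all iterates after $x^0$ have barrier value $\varphi_0-G+\mathcal O(a^2)$. Also $\omega_0=b(u_0+1)^2+\mathcal O(a)$, and $\omega_k=4b+\mathcal O(a)$ for $k\ge1$. For $k=0$, (3.1) shows that (2.5) holds at $\rho=0$.

For $k\ge1$, take $\rho=G/\theta_k$. Since $\theta_i\ge\theta_k$ for $1\le i\le k$, we have $P_k(\rho)\ge\varphi_0-\mathcal O(a^2)$. By (3.4), $\ell_{x^+}(\rho)=\varphi_0-G+\mathcal O(a)$. The decrease required in (2.5) is at most $\frac12(4b\bar w+G)+\mathcal O(a)$. By (3.1), condition (2.5) holds for small $a$. Lemma 2.1(i) covers the original test.

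Finally, $|\partial_1\varphi|\ge2b-\mathcal O(a^2)$ at $x^0$ and at every full-step point. Remark 2.1 gives $r_k>1$. □

*Remark 3.1.* This run satisfies the hypotheses of [6, Theorem 3.9(iii)] and has no stationary accumulation point. The gap is in the proof of [6, Lemma 3.6], after (3.17), where the newly accepted line is taken to be the last piece of the PLPF. In our example the last piece is always $\ell_0$.

## 4. Global convergence and complexity.

We now consider the weighted test. This section uses only the following facts about it:

$$\begin{gathered}P_{k+1}\le P_k\le U\ \text{ for all }k;\\ \text{for }k\in\mathcal K,\quad P_{k+1}\le\ell_{k+1}\quad\text{and}\quad\ell_{k+1}(\rho_k)\le P_k(\rho_k)-\sigma_0w(\rho_k)s_k^2\end{gathered} \tag{4.1}$$

for some $\rho_k\ge0$ with $w(\rho_k)<\infty$.

**Assumption A.** There is an $L\ge1$ such that the following hold throughout the run.

A1. *$x^k\ge e/L$, and $|\varphi_k-U|$, $\|\lambda^k\|$, $\gamma_k$, $\|W_k\|$ and $\|\mathcal M_k^{-1}\|$ are at most $L$.*

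A2. *On each segment from $x^k$ to one of its trial points, the norms of $c$ and of the first and second derivatives of $\varphi$ and $c$ are at most $L$.*

The letter $C$ and the symbol $\mathcal O$ refer to constants that depend only on $L,n,m,p,\mu$ and the fixed parameters. They may change from line to line, but they do not depend on $w$. Put

$$D_k=\Phi_{\gamma_k}(x^{k+1})-\Phi_{\gamma_k}(x^k).$$

**4.1. Estimates for one iteration.**

**LEMMA 4.1.** *Under Assumption A, $s_k\le C$, each iteration has at most $C$ trial points, and $x^{k+1}=x^k+\alpha_kd_k+\mathcal O(s_k^2)$ with $1/C\le\alpha_k\le1$. If $k\notin\mathcal K$, then $D_k\le-s_k^2/C$.*

*Proof.* The matrix $\mathcal M_k$ maps $(\bar d_k,y^k+\Delta\bar y^k)$ to $-(g_k,c_k)$, so $\bar d_k=\mathcal O(1)$. By (2.2), $s_k\le\|\bar d_k\|+s_k^\vartheta$, and hence $s_k=\mathcal O(1)$. By (2.4), $\hat d_k-d_k=\mathcal O(s_k^2)$. It follows that $\bar\alpha(d_k)$ and $\bar\alpha(\hat d_k)$ are at least $1/C$.

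For $c_k\ne0$ and $z=A_k^\top d_k$,

$$\|c_k+\alpha z\|\le\|c_k\|+\alpha\frac{c_k^\top z}{\|c_k\|}+\alpha^2\frac{\|z\|^2}{2\|c_k\|},\qquad\frac{\gamma_k\|z\|^2}{\|c_k\|}\le\Big(1+\frac L\nu\Big)Q_k(d_k).$$

For $c_k=0$ we have $z=0$. In both cases Taylor's theorem gives

$$\Phi_{\gamma_k}(x^k+\alpha d_k)\le\Phi_{\gamma_k}(x^k)+\alpha\Phi'_{\gamma_k}(x^k;d_k)+C\alpha^2Q_k(d_k).$$

By (2.3), condition (2.7) holds once $C\alpha\le(1-\sigma)\zeta$. This bounds $\alpha_k$ below and bounds the number of trial points. The last claim follows from (2.7) and (2.3). □

Assumption A follows from the boundedness hypotheses of [6, Theorem 3.9(iii)].

**LEMMA 4.2.** *If $\{x^k\}$, $\{\mathcal H_k\}$, $\{\gamma_k\}$ and $\{\mathcal M_k^{-1}\}$ are bounded, then Assumption A holds for some $L$.*

*Proof.* We have $\varphi_0\le U$, $\varphi_{k+1}\le U$ for $k\in\mathcal K$, and $D_k\le0$ for $k\notin\mathcal K$. Summing from the last PLPF step, or from the start, gives $\varphi_k\le U+\gamma_k\sup_i\|c_i\|$. Thus the iterates stay in a compact subset of $\{x>0\}$. Step 3 then bounds $\lambda^k$, and hence $W_k$.

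As at the start of the previous proof, $d_k$ is bounded, and then (2.4) bounds $\hat d_k$. Every trial point is at least $(1-\tau)x^k$. So all trial segments lie in one compact subset of $\{x>0\}$. □

**LEMMA 4.3.** *Under Assumption A there is a constant $\bar\delta\ge1/C$ with the following property. If $k\ge1$, $\gamma_{k-1}=\gamma_{k+1}$ and $s_{k-1}+s_k\le\bar\delta$, then $y^{k+1}=\mathcal O(1)$ and*

$$\|c_k\|+\|g_k+A_ky^{k+1}\|+r_{k+1}\le Cs_k,\qquad D_k\le-\|c_k\|/C+Cs_k^2.$$

*Proof.* Write $\gamma=\gamma_k$, let $i\in\{k-1,k\}$, and take $\bar\delta$ small. We have $\|\bar d_i\|\le2\bar\delta^\vartheta$ and $\pi_i\ge\pi_0\gamma_0/L$. So the first two conditions in (2.8) hold at iteration $i$, and the third must fail:

$$\|y^i+\Delta\bar y^i\|\le\gamma/\eta.$$

Then (2.1) gives $(1-1/\eta)\|c_i\|\le\|A_i^\top\bar d_i\|=\mathcal O(\bar\delta^\vartheta)$. Applying $\mathcal M_i$ to vectors $(0,z)$, we obtain

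$$\|z\|\le2L\|A_iz\|\quad\text{for all }z\in\Re^m. \tag{4.2}$$

Since $s_i\le\delta^{\min}$, we have $g_i+A_iy^{i+1}=-W_id_i$. By (4.2), $y^{i+1}=\mathcal O(1)$. Subtracting these equations for $i=k-1$ and $i=k$, and using (4.2) again, gives $\Delta y^k=\mathcal O(\bar\delta)$.

Similarly, $A_k(\Delta y^k-\Delta\bar y^k)=-W_k(d_k-\bar d_k)$ gives $\|y^{k+1}\|\le\gamma/\eta+\mathcal O(\bar\delta^\vartheta)$. Put $\bar\eta=(1+1/\eta)/2<1$. For small $\bar\delta$, both $y^{k+1}$ and the vector $\xi$ used for $d_k$ have norm at most $\bar\eta\gamma$. Hence $(1-\bar\eta)\|c_k\|\le\|A_k^\top d_k\|\le Ls_k$.

Next,
$$X_{k+1}(\lambda^k+\Delta\lambda)=X_{k+1}X_k^{-1}(\mu e-\Lambda_kd_k)=\mu e+\mathcal O(s_k).$$
So Step 3 takes the full dual step without truncation. Now (2.9) and Lemma 4.1 give $r_{k+1}=\mathcal O(s_k)$.

By Lemma 4.1, convexity of the norm and (2.1),

$$\begin{aligned}D_k&\le\alpha_k\big(g_k^\top d_k+\gamma\|c_k+A_k^\top d_k\|-\gamma\|c_k\|\big)+Cs_k^2\\&\le\alpha_k\|c_k\|\big(\|y^{k+1}\|-\xi^\top y^{k+1}/\gamma+\|\xi\|-\gamma\big)+Cs_k^2.\end{aligned}$$

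If $\xi=y^{k+1}$, the last bracket equals $-(\gamma-\|y^{k+1}\|)^2/\gamma$. If $\xi=\Delta y^k$, it is at most $-(1-\bar\eta)\gamma+\mathcal O(\bar\delta)$. Both are at most $-1/C$. □

**4.2. An inequality for lower envelopes.** Fix $q\in(1,2)$ and an integer $M\ge1$. Let $I=[1,q^M]$ and $\mathcal G=\{1,q,\dots,q^M\}$. An affine function $\ell$ *supports* a concave function $E$ if $\ell\ge E$ on $I$, with equality at some point. In that case put

$$\operatorname{gap}(\ell,E)=\min_{z\in\mathcal G}(\ell-E)(z).$$

**LEMMA 4.4.** *If $\ell$ and $\ell'$ support $E$, then*

$$\operatorname{gap}(\ell',E)\le\operatorname{gap}(\ell,E)+(q-1)\,|\ell'(0)-\ell(0)|.$$

*Proof.* Let $t$ and $t'$ be contact points of $\ell$ and $\ell'$, and let $F=\ell'-\ell$. Since $F(t)\ge0\ge F(t')$, the function $F$ vanishes at some $t^*$ between $t$ and $t'$. Thus $F(z)=F(0)(1-z/t^*)$.

*Case 1. The closed interval between $t$ and $t'$ contains no grid point.* Then $t,t',t^*$ lie in one cell of the grid. The convex function $\ell-E$ is smallest at $t$, so its minimum over $\mathcal G$ is attained at an end $z$ of this cell. Hence $\operatorname{gap}(\ell',E)\le\operatorname{gap}(\ell,E)+F(z)$, and $|1-z/t^*|\le q-1$.

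*Case 2. That interval contains a grid point.* Let $z$ be the one nearest to $t'$. If $z=t'$, then $\operatorname{gap}(\ell',E)=0$. Otherwise, the convex function $\ell'-E$ vanishes at $t'$, and its value at $t$ is $F(t)\le|F(0)|\,|1-t/t'|$. Therefore

$$(\ell'-E)(z)\le F(t)\frac{|t'-z|}{|t'-t|}\le|F(0)|\,|1-z/t'|\le(q-1)|F(0)|.\qquad\square$$

**LEMMA 4.5.** *Let $l_0,\dots,l_N$ be affine functions, and let $E_i=\min\{l_0,\dots,l_i\}$. Suppose that $h_i=\max_I(E_{i-1}-l_i)\ge0$ for $i=1,\dots,N$. Then*

$$(2-q)\sum_{i=1}^Nh_i\le(q-1)\sum_{i=1}^N|l_i(0)-l_{i-1}(0)|+\sum_{z\in\mathcal G}(E_0-E_N)(z).$$

*Proof.* Each $l_i$ supports $E_i$; put $G_i=\operatorname{gap}(l_i,E_i)$. Both $l_{i-1}$ and $l_i+h_i$ support $E_{i-1}$. By Lemma 4.4,

$$\begin{aligned}G_i-\sum_{z\in\mathcal G}(E_{i-1}-E_i)(z)&\le\operatorname{gap}(l_i+h_i,E_{i-1})-h_i\\&\le G_{i-1}+(q-1)\big(|l_i(0)-l_{i-1}(0)|+h_i\big)-h_i.\end{aligned}$$

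Sum over $i$, and use $G_0=0\le G_N$. □

The factor $q-1$ can be made as small as we like, while the number of grid points stays logarithmic in the length of $I$. This will let us absorb the variation of the intercepts.

**4.3. The upper bound.** Put $w_j=w(2^j)$, and for $T\ge1$ let $\Gamma(T)=\sum_{j:\,w_j\le T}1/w_j$. Note that $\Gamma(T)\ge1$.

**THEOREM 4.6.** *Suppose that a run of $K$ iterations satisfies (4.1) and Assumption A. Then for every $T\ge1$,*

$$\sum_{k<K}\big(s_k^2+\|c_k\|+\min\{1,r_k^2\}\big)\le C\big(\Gamma(T)+K/T\big). \tag{4.3}$$

*If $0<\varepsilon\le1$ and $r_k>\varepsilon$ for all $k<K$, then $K\le\mathcal N_w(C\varepsilon^{-2})$.*

*Proof.* All sums are over $k<K$. Let $S=\sum s_k^2$ and $S_{\mathcal K}=\sum_{k\in\mathcal K}s_k^2$.

*Reduction to PLPF steps.* At most $C$ indices have $k=0$ or $\gamma_{k-1}\ne\gamma_{k+1}$, and each contributes $\mathcal O(1)$ to the sums below. For every other $k$, with $\bar s_k=s_{k-1}+s_k$, we have

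$$D_k\le Cs_k\bar s_k,\qquad D_k+\|c_k\|/C\le C\bar s_k^2,\qquad\min\{1,r_{k+1}\}\le C\bar s_k. \tag{4.4}$$

For $\bar s_k\le\bar\delta$ this is Lemma 4.3. For $\bar s_k>\bar\delta$ it follows from $D_k\le Cs_k$ and $\|c_k\|\le L$.

Since $\gamma_k$ is nondecreasing and bounded, telescoping gives $|\sum D_k|\le C$. By (4.4), both $\sum|D_k|$ and the left side of (4.3) are at most $C(1+S)$. Consequently,

$$\sum\big|(\varphi_{k+1}-\theta_{k+1})-(\varphi_k-\theta_k)\big|\le C(1+S). \tag{4.5}$$

By Lemma 4.1, (4.4) and the Cauchy–Schwarz inequality,

$$S-S_{\mathcal K}\le-C\sum_{k\notin\mathcal K}D_k\le C\big(1+\sqrt{S_{\mathcal K}S}\big).$$

Hence

$$S\le C(1+S_{\mathcal K}). \tag{4.6}$$

*Application of Lemma 4.5.* For $k\in\mathcal K$ let $j_k=\lfloor\log_2\max\{1,\rho_k\}\rfloor$. Then $w(\rho_k)\ge w_{j_k}$ and $1+\rho_k\le2^{j_k+2}$. Fix integers $J\ge0$ and $b\ge2$. Take $q=2^{1/b}$ and $M=b(J+2)$, so that $q-1\le1/b$.

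Let $l_0\equiv U$, and let $l_1,l_2,\dots$ be, in order, the functions

$$t\mapsto\ell_{k+1}(t-1),\qquad k\in\mathcal K,\quad j_k\le J.$$

By (4.1), the envelope of the functions preceding the one for $k$ is at least $P_k(t-1)$. So the corresponding $h_i$ is at least $\sigma_0w_{j_k}s_k^2$.

The intercepts are $U$ and a subsequence of $\{\varphi_k-\theta_k\}$. By (4.5), their variation is at most $C(1+S)$. All the functions are at least $U-L$ on $I$. Lemma 4.5 therefore gives

$$B_J:=\sum_{k\in\mathcal K,\ j_k\le J}w_{j_k}s_k^2\le C\Big(\frac{1+S}{b}+b(J+1)\Big), \tag{4.7}$$

with $C$ independent of $b$ and $J$.

*Removal of the weights.* Let $J^*$ be the largest $j_k$ with $w_{j_k}\le T$, or $0$ if there is none. Put $a_J=1/w_J-1/w_{J+1}$ for $J<J^*$, and $a_{J^*}=1/w_{J^*}$. These numbers are nonnegative, and $\sum_{J=j}^{J^*}a_J=1/w_j$. In particular $\sum a_J=1$ and $\sum a_J(J+1)\le\Gamma(T)$. By (4.7),

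$$\sum_{k\in\mathcal K,\ j_k\le J^*}s_k^2=\sum_{J=0}^{J^*}a_JB_J\le C\Big(\frac{1+S}b+b\,\Gamma(T)\Big).$$

For the remaining $k\in\mathcal K$, (4.1) gives $\sigma_0Ts_k^2\le U-\varphi_{k+1}\le L$. With (4.6), we obtain

$$S\le C\Big(1+\frac{1+S}b+b\,\Gamma(T)+\frac KT\Big).$$

Choose a constant $b\ge2C$ and move the term in $S$ to the left. This proves (4.3).

For the last claim, use (4.3) with $T=2C\varepsilon^{-2}$. It gives $K\varepsilon^2\le C\Gamma(T)+K\varepsilon^2/2$. Hence $K\le T\,\Gamma(T)\le2\mathcal N_w(T)\le\mathcal N_w(2T)$. □

The theorem also shows that, from a feasible start, the exponential growth of $\rho$ in Section 3 is necessary for failure.

**COROLLARY 4.7.** *Suppose that the original test is used, $c_0=0$, and Assumption A holds with $U=\varphi_0$. Let $R_K\ge1$ bound all break points in the first $K$ iterations. Then*

$$\min_{k<K}\min\{1,r_k^2\}\le C\,\frac{\log 2R_K}{K}.$$

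*Proof.* By Lemma 2.1(ii), these iterations satisfy (4.1) for the cap $R_K$. Let $T\to\infty$ in (4.3). □

## 5. Sharpness of the bound.

We first show that any slowly varying sequence of pairs $(\varphi_k,\theta_k)$ with small $\theta_k$ arises from a smooth problem. In this section put

$$b=\nu+\mu,\qquad B=\max\{\kappa,b+\varrho\mu\},\qquad h=3\varepsilon/\nu,\qquad\delta=4Bh^2.$$

We take $\varepsilon$ so small that $\delta\le h\le\tau$.

**LEMMA 5.1.** *Let $(\varphi_k,\theta_k)$, $k\ge0$, satisfy $\varphi_0=0$, $|\varphi_k|\le1$, $|\varphi_{k+1}-\varphi_k|\le\delta$ and $0\le\theta_k\le\delta$. There are a $C^\infty$ problem with $n=2$, $m=1$ and a starting point with the following property. As long as the first trial points are accepted, the iterates take these values, $\omega_k\le\delta/2$ and $r_k>\varepsilon$. On this part of the run Assumption A holds with $U=0$ and with an $L$ that depends only on $\mu$ and the fixed parameters.*

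*Proof.* Set $v_0=0$. Let $c_k=\theta_k$ if $v_k\ge0$ and $c_k=-\theta_k$ otherwise, and let $v_{k+1}=v_k-c_k$. Then $|v_k|\le\delta$. Define

$$x^k=(2+kh,\ 2+v_k),\qquad d_k=x^{k+1}-x^k=(h,-c_k).$$

Take $y^0=0$ and $\lambda^0=\mu X_0^{-1}e$. Step 3 determines all $\lambda^k$ from these data, and $0<X_k\lambda^k\le\varrho\mu e$. Since $x^k\ge e$, the diagonal matrices

$$W_k=bI-\mu X_k^{-2}+X_k^{-1}\Lambda_k$$

satisfy $\nu I\preceq W_k\preceq BI$. Put $g_k=-W_kd_k$.

Fix a smooth function $\psi$, supported in $(-1,1)$ and equal to $1$ near $0$, whose integer translates sum to $1$. With $\psi_k(x)=\psi((x_1-x_1^k)/h)$, define

$$\varphi(x)=\sum_{k\ge0}\psi_k(x)\Big(\varphi_k+g_k^\top(x-x^k)+\frac b2\|x-x^k\|^2\Big),\qquad c(x)=x_2-2-\sum_{k\ge0}\psi_k(x)v_{k+1}.$$

Let $f=\varphi+\mu\sum_i\ln x_i$ on $\{x\ge e\}$, extended smoothly to $\Re^2$.

On the segment $[x^k,x^{k+1}]$ only two quadratics are blended. They differ by $\mathcal O(h^2)$, and their gradients differ by $\mathcal O(h)$. Also $v_k=\mathcal O(h^2)$. The first and second derivatives of $\psi_k$ are $\mathcal O(h^{-1})$ and $\mathcal O(h^{-2})$. So A2 holds with a uniform constant.

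At $x^k$ we have $c=c_k$, $A_k=(0,1)^\top$, $\nabla^2c=0$, $\nabla\varphi=g_k$ and $\nabla^2f=bI-\mu X_k^{-2}$. The algorithm therefore uses the matrix $W_k$ above, without modification. When $y^k=0$, the pair $(d_k,0)$ solves both systems (2.1). Thus $y^k=0$ and $\gamma_k=\gamma_0$ throughout. Since $\delta\le\tau$, the first trial point is $x^{k+1}$.

The matrix $\mathcal M_k$ has bounded entries and $|\det\mathcal M_k|\ge\nu$, so A1 holds. Finally, $\omega_k\le2Bh^2=\delta/2$, and Remark 2.1 gives $r_k\ge\nu h/2>\varepsilon$. □

**THEOREM 5.2.** *There are $L$, $C$ and $\varepsilon_0>0$, depending only on $\mu$ and the fixed parameters, with the following property. For every weight $w$ and every $\varepsilon\in(0,\varepsilon_0]$, some $C^\infty$ problem with $n=2$ and $m=1$ has a run with the weighted test, a feasible start and $U=\varphi_0$ that satisfies Assumption A and has $r_k>\varepsilon$ for at least $\mathcal N_w(\varepsilon^{-2}/C)$ iterations.*

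*Proof.* Let $T=\lfloor1/\delta\rfloor$. List the integers $j\ge0$ with $w(8^j)\le2^j$ as $0=j_0<j_1<\cdots$; the list may be finite. Let $N_i$ be the least power of two with $N_i\ge w(8^{j_i})$. Then $N_0=1$, $N_i$ divides $N_{i+1}$, and $N_i\le2^{j_i}$.

Begin with the pair $(0,0)$. In round $t=1,\dots,T$, append the pairs

$$\big(-t\delta,\ 4^{-i-1}\delta\big),\qquad i=0,1,\dots,\quad\text{as long as }N_i\text{ divides }t. \tag{5.1}$$

If a round is infinite, the later rounds are omitted. If the resulting sequence is finite, extend it by repeating its last pair. Apply Lemma 5.1 to this sequence.

We show that the pair with indices $(t,i)$ satisfies (2.5) at $\rho=4^iN_i$. Since $i\le j_i$, we have $\rho\le8^{j_i}$, and hence $w(\rho)\le N_i$.

An earlier pair with index $i'\ge i$ belongs to a round $t'\le t-N_i$, because $N_i$ divides both $t$ and $t'$. The same bound applies to the initial pair and to $U$, with $t'=0$. An earlier pair with $i'<i$ has barrier value at least $-t\delta$ and infeasibility at least $4^{-i}\delta$. In every case, the earlier line is at least $-t\delta+N_i\delta$ at $\rho$.

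The new line equals $-t\delta+N_i\delta/4$ at $\rho$. The current iterate has $\theta_k\le4^{-i}\delta$, so the required decrease is at most

$$\tfrac12\big(N_i\delta/2+N_i\delta\big)=\tfrac34N_i\delta.$$

Thus every pair in (5.1) is accepted.

If a round is infinite, we are done. Otherwise the number of pairs is

$$\sum_i\Big\lfloor\frac T{N_i}\Big\rfloor\ \ge\ \sum_{j\ge0}\Big\lfloor\frac T{2w(8^j)}\Big\rfloor\ \ge\ \tfrac13\mathcal N_w(T/2)\ \ge\ \mathcal N_w(T/6).$$

For the first inequality, note that $N_i<2w(8^{j_i})$. The unlisted $j$ contribute at most $\sum_{j\ge1}T2^{-j-1}=T/2$, and this is covered by the surplus in the term $i=0$. The second inequality uses the monotonicity of $w$. Since $T\ge\varepsilon^{-2}/C$, the proof is complete. □

The two bounds give the classification announced in the introduction.

**THEOREM 5.3.** *Consider runs with the weighted test that satisfy Assumption A.*

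*(i) Every infinite run has $\liminf r_k=0$ if and only if $w$ is unbounded. Weights that take the value $\infty$ count as unbounded.*

*(ii) For fixed $n,m,L$, the number of iterations needed to reach $r_k\le\varepsilon$ is always $\mathcal O(\varepsilon^{-2})$ if*

$$\int_1^\infty\frac{d\rho}{\rho\,w(\rho)}<\infty. \tag{5.2}$$

*If (5.2) fails, no such bound holds for $n=2$, $m=1$ and large $L$.*

*(iii) If (5.2) holds, then $\sum r_k^2<\infty$, so every accumulation point of $\{(x^k,\lambda^k,y^k)\}$ solves $\mathcal R=0$.*

*Proof.* If $w$ is unbounded, then $\mathcal N_w(T)$ is finite for every $T$. Theorem 4.6 then gives (i): divide (4.3) by $K$, and let $K\to\infty$ and then $T\to\infty$. For bounded $w$, use Theorem 3.1 and Lemma 4.2.

Condition (5.2) is equivalent to $\sum1/w_j<\infty$, and $\mathcal N_w(T)/T\to\sum1/w_j$ as $T\to\infty$. So (ii) follows from Theorems 4.6 and 5.2. For (iii), let $T\to\infty$ and then $K\to\infty$ in (4.3). □

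The table in Section 1.1 follows by evaluating (1.3). For the cap $R$, we have $\mathcal N_w(T)=\lfloor T\rfloor(1+\lfloor\log_2R\rfloor)$. For the logarithmic weights, $\mathcal N_w(T)=\sum_{j\ge1}\lfloor Tj^{-a}\rfloor$.

## 6. Convergence of the whole sequence.

We use the Łojasiewicz inequality [14]. If $F$ is real analytic near $z^*$, there are $\varkappa\in[\frac12,1)$ and $C$ such that $|F(z)-F(z^*)|^\varkappa\le C\|\nabla F(z)\|$ near $z^*$. The usual way of applying it requires a decreasing merit function. Here the PLPF supplies a substitute.

**THEOREM 6.1.** *Suppose that $f$ and $c$ are real analytic and that the weighted test is used with a cap $R$. If an infinite run satisfies Assumption A and $\{x^k\}$ is bounded, then $\sum\|x^{k+1}-x^k\|<\infty$, and $(x^k,\lambda^k,y^k)$ converges to a solution of $\mathcal R=0$.*

*Proof.* In this proof $k$ is large, and constants may depend on the run. By (4.3), $a_k=s_k^2+\|c_k\|$ is summable. Put $V_k=\sum_{i\ge k}a_i$. The parameter $\gamma_k$ is eventually constant, and Lemma 4.3 applies. Hence $\sum|D_k|<\infty$, and $\varphi_k$ converges to some $\varphi^*$. Summing the bounds on $D_i$ in Lemmas 4.1 and 4.3 over $i\ge k$ gives

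$$V_k\le C\Big(|\varphi_k-\varphi^*|+\|c_k\|+\sum_{i\in\mathcal K,\ i\ge k}s_i^2\Big). \tag{6.1}$$

We claim that the last sum can be dropped. This is clear if $\mathcal K$ is finite, so suppose it is infinite. The slopes of the functions $P_k$ are bounded, so they decrease uniformly on $[0,R]$ to a continuous nondecreasing function $P_\infty$. For $i\in\mathcal K$ we have $P_i(\rho_i)\ge\varphi_{i+1}\to\varphi^*$. Thus all accumulation points of $\{\rho_i\}$ lie in

$$Z=\{\rho\in[0,R]:P_\infty(\rho)\ge\varphi^*\},$$

which is an interval of the form $[\rho^*,R]$.

Given $\epsilon>0$, choose a finite set $Z_\epsilon\subset Z$ that meets $[\rho_i,\rho_i+\epsilon]$ for all large $i\in\mathcal K$. At a point $z$ of this intersection, the monotonicity of $P_i$ and (4.1) give

$$P_i(z)-P_{i+1}(z)\ge P_i(\rho_i)-\ell_{i+1}(z)\ge\sigma_0s_i^2-\epsilon\theta_{i+1}.$$

On $Z$ we have $\varphi^*\le P_\infty\le P_k\le\ell_k$. Summing over $i$ therefore yields

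$$\sigma_0\sum_{i\in\mathcal K,\ i\ge k}s_i^2\le|Z_\epsilon|\big(|\varphi_k-\varphi^*|+R\theta_k\big)+C\epsilon V_k.$$

For small $\epsilon$, substitution into (6.1) proves the claim:

$$V_k\le C\big(|\varphi_k-\varphi^*|+\|c_k\|\big). \tag{6.2}$$

Now let $F(x,y)=\varphi(x)+y^\top c(x)$. The accumulation points of $\{(x^k,y^{k+1})\}$ form a compact subset of $\{x>0\}$ on which $F=\varphi^*$. By Lemma 4.3, $\|\nabla F(x^k,y^{k+1})\|\le Cs_k$. Covering that set by finitely many neighborhoods, we obtain a single $\varkappa\in[\frac12,1)$ with

$$|\varphi_k-\varphi^*|\le C\big(s_k^{1/\varkappa}+\|c_k\|\big).$$

By (6.2), $V_k^\varkappa\le C\sqrt{a_k}$. Whenever $V_k>0$, concavity then gives

$$s_k\le\sqrt{a_k}\le C\,\frac{V_k-V_{k+1}}{V_k^\varkappa}\le C\big(V_k^{1-\varkappa}-V_{k+1}^{1-\varkappa}\big).$$

So $\sum s_k<\infty$. By Lemma 4.1, the iterates have finite length and converge to some $x^*>0$. Since $r_k\to0$, we have $\lambda^k\to\mu\operatorname{diag}(x^*)^{-1}e$. By (4.2), $\nabla c(x^*)$ has full column rank, so $y^k$ converges as well. □

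## 7. Conclusion.

A PLPF that offers every penalty parameter on equal terms can accept unproductive steps forever. Once it is truncated and weighted, its worst-case cost under Assumption A is described by (1.3). A weight growing like $\log^2\rho$ already gives the order $\varepsilon^{-2}$ known for a single merit function, without forbidding any value of $\rho$. The local analysis in [6, Section 5] does not depend on which points the PLPF accepts, so these changes do not affect it.

Our results concern a fixed barrier parameter and runs on which $\gamma_k$ and $\mathcal M_k^{-1}$ stay bounded. The statements about the original test assume a feasible start. The problems in Section 5 depend on $w$ and $\varepsilon$, and their Hessians are uniformly bounded along the run but not uniformly Lipschitz. We do not know whether Theorem 6.1 extends from caps to all weights satisfying (5.2).
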